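# THE EXPONENT 11/12 FOR THE FORWARD-BACKWARD ALGORITHM ON SMOOTH NULL-POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residual of the forward-backward algorithm for a solvable monotone inclusion is $o(k^{-1/2})$, and in general the exponent $1/2$ cannot be improved. We consider a fixed problem in finite dimension whose forward operator and resolvent are $C^\infty$ near their limiting arguments. We prove, without any error bound, that the residual is $O(k^{-\beta})$ for every $\beta<11/12$. An example in $\mathbb R^3$ shows that $11/12$ cannot be increased. If a Hölder error bound also holds, the iterates converge with twice the known exponent. We give versions of both rates for finitely many derivatives, and for norm convergent iterates in Hilbert space when the linearization is sectorial.

**Keywords.** Maximal monotone operator; Forward-backward algorithm; Last-iterate rate; Hölder error bound; Split null-point problem.

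**2020 Mathematics Subject Classification.** 47H05, 47J25, 49J53, 65K10.

## 1. INTRODUCTION AND PRELIMINARIES

Let $H$ be a real Hilbert space, and let $B:H\to2^H$ be maximal monotone, with resolvents $J^B_\gamma=(I+\gamma B)^{-1}$. Let $A:H\to H$ be $\tau$-cocoercive, that is, $\langle Ax-Ay,x-y\rangle\ge\tau\|Ax-Ay\|^2$ for all $x,y$. Standard facts on such operators can be found in [4]. We study the null-point problem
$$\text{find }x\in H\text{ with }0\in(A+B)x,\tag{1.1}$$
whose solution set $\Omega$ is assumed nonempty, and the forward-backward algorithm
$$x_{k+1}=J^B_{\gamma_k}(x_k-\gamma_kAx_k),\qquad 0<\varepsilon\le\gamma_k\le2\tau-\varepsilon.\tag{1.2}$$
The sequence $(x_k)$ converges weakly to some $x^*\in\Omega$; see Moudafi [13, Proposition 2.2]. Its progress is measured by the residual
$$v_{k+1}=\frac{x_k-x_{k+1}}{\gamma_k}-Ax_k+Ax_{k+1}\in(A+B)x_{k+1}.\tag{1.3}$$

For iterations of this kind the general residual estimate is $o(k^{-1/2})$; see [8], and [6] for the proximal point algorithm. For convex minimization the exponent is $1$. A similar gap appears under the Hölder error bound
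$$\operatorname{dist}(x,\Omega)\le\sigma\|x-J^B_1(x-Ax)\|^\eta,\qquad0<\eta<1.\tag{1.4}$$
Borwein, Li and Tam [5], for averaged maps, and Moudafi [13, Proposition 2.4], for (1.2), obtain
$$\operatorname{dist}(x_k,\Omega)=O\big(k^{-\frac{\eta}{2(1-\eta)}}\big).\tag{1.5}$$
Other moduli are treated in [12]. For minimization, the Łojasiewicz method gives twice this exponent [1].

The loss is caused by rotation. The usual examples showing that $1/2$ is optimal are linear. They use either infinitely many planes of rotation [8] or a rotation tuned to the number of iterations [9, 10]. They therefore do not tell us how fast the algorithm converges on one given smooth problem in finite dimension.

This paper determines the exponent in that case. Suppose that $\dim H<\infty$, that $A$ is $C^\infty$ near $x^*$, and that $J_1^B$ is $C^\infty$ near $x^*-Ax^*$. We prove the following.

* One has $\|v_k\|=O(k^{-\beta})$ for every $\beta<11/12$ (Theorem 2.6). No error bound or algebraic structure is assumed, and the solution may be degenerate or non-isolated.
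* The number $11/12$ is optimal, already in $\mathbb R^3$, and the sequence can have infinite length (Theorem 3.1).
* If (1.4) holds near $x^*$, then $\|x_k-x^*\|=O(k^{-\eta/(1-\eta)})$ (Theorem 2.7).

The constants depend on the problem, as they must by [9, 10]. Both upper bounds are proved in a form that uses finitely many derivatives. In particular, Lipschitz second derivatives already give a residual exponent above $1/2$, whereas Lipschitz first derivatives do not (Proposition 3.2). The upper bounds also apply to the extragradient and Douglas-Rachford methods under the corresponding smoothness assumptions.

Several classical ideas enter the proofs. For linear iterations, sectoriality is known to give a residual $O(1/k)$; see [2]. Our first key inequality is a weak local form of angle-boundedness [3]. The comparison of an iteration with a continuous flow is surveyed in [14]. The main new step is the inequality $(\star\star)$ below, from which the number $11/12$ arises.

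We shall use three facts. A map is of class $C^{m-1,1}$ on a ball if its derivatives up to order $m-1$ exist and are bounded and Lipschitz there.

**Fact 1.** The operator $M=A+B$ is maximal monotone. Put $F=I-J_1^M$. Then $F^{-1}(0)=\Omega$, $F(x+v)=v$ whenever $v\in Mx$, and
$$Q(x,y):=\langle Fx-Fy,x-y\rangle\ge\|Fx-Fy\|^2.\tag{1.6}$$
In particular $F$ is $1$-Lipschitz. Let $S(t)$ be the flow of $\dot u=-Fu$. Any two trajectories satisfy
$$\frac{d}{dt}\|u-\tilde u\|^2=-2Q(u,\tilde u).\tag{1.7}$$
Hence $S(t)$ is nonexpansive, and $\|Fu(t)\|$ and $\operatorname{dist}(u(t),\Omega)$ are nonincreasing.

**Fact 2.** Let $\varphi$ be a real function on an interval, with $\varphi^{(m-1)}$ $\Lambda$-Lipschitz. Suppose that $|\varphi|\le E$ on a subinterval of length $\lambda$. Then, at all points of the interval within distance $2\lambda$ of this subinterval,
$$\lambda^j|\varphi^{(j)}|\le K_m(E+\Lambda\lambda^m),\qquad0\le j\le m-1.$$
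This follows from Taylor's formula and the equivalence of norms on polynomials of degree less than $m$.

**Fact 3.** Let $(a_k)$ be nonnegative and nonincreasing, and let $0<\mu<1$ and $K,\kappa>0$. Suppose that for each large $k$ with $a_k>0$ there is $l\le k+Ka_k^{-\kappa}$ with $a_l\le\mu a_k$. Then $a_k=O(k^{-1/\kappa})$. Indeed, at most $K\mu^{-(j+1)\kappa}$ large indices satisfy $\mu^{j+1}<a_k\le\mu^j$, and these bounds form a geometric progression.

## 2. THE MAIN CONVERGENCE RESULTS

For an integer $m\ge2$, we say that $(S_m)$ holds if:

1. $x_k\to x^*$ in norm;
2. $A$ is $C^{m-1,1}$ near $x^*$, and $J_1^B$ is $C^{m-1,1}$ near $x^*-Ax^*$;
3. $L=F'(x^*)$ is sectorial: for some $K$ and all $h,h'\in H$,
$$|\langle Lh,h'\rangle|\le K\big(\langle Lh,h\rangle+\langle Lh',h'\rangle\big).\tag{2.1}$$

Condition 2 allows $B$ to be set-valued. For instance, if $B$ is the normal cone of a polyhedron in $\mathbb R^n$ and $-Ax^*$ lies in the relative interior of $Bx^*$, then $J_1^B$ is affine near $x^*-Ax^*$. The next proposition shows that $L$ exists, and that *in finite dimension $(S_m)$ reduces to condition 2*.

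**Proposition 2.1.** *Under condition 2, $F$ is $C^{m-1,1}$ near $x^*$. If moreover $L$ has closed range, then (2.1) holds.*

*Proof.* The definition of the resolvents shows that the Lipschitz maps $\Phi=I+AJ_1^B$ and $\Psi=I-AJ_1^M$ are inverse to each other, and that $J_1^M=J_1^B\Psi$. The map $\Phi$ is $C^{m-1,1}$ near $\Psi x^*=x^*-Ax^*$. Since $\Phi$ has a Lipschitz inverse, its derivative at this point is bounded below and has dense range, so it is invertible. The inverse function theorem gives the first claim.

By (1.6), $\langle Lh,h\rangle\ge\|Lh\|^2$. If $Ln=0$, then $\langle Lh,h+tn\rangle\ge0$ for all real $t$, so the range of $L$ is orthogonal to its kernel. If the range is closed, it follows that
$$|\langle Lh,h'\rangle|\le\|Lh\|\operatorname{dist}(h',\ker L)\le K\|Lh\|\|Lh'\|,$$
which implies (2.1). $\square$

For the rest of this section we assume $(S_m)$ and translate so that $x^*=0$. We fix $R\in(0,1/2]$ such that $F$ is $C^{m-1,1}$ on the closed ball of radius $2R$ about $0$. The letter $K$ denotes constants that may change from line to line. They do not depend on the points, indices or auxiliary parameters under consideration.

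Our first key inequality bounds the rotation of $F$ by the quantities $Q$.

**Proposition 2.2.** *Let $\|x\|,\|y\|\le d\le2R$ and $E=Q(x,0)+Q(y,0)+Q(x,y)$. Then, for every $\lambda\in(0,1/2]$,*
$$|\langle Fx,y\rangle|\le K\Big(\frac E\lambda+\lambda^{m-1}d^{m+1}\Big).\tag{$\star$}$$

*Proof.* Put $\alpha=\langle Fx,y\rangle$ and $\alpha'=\langle Fy,x\rangle$, so that
$$\alpha+\alpha'=Q(x,0)+Q(y,0)-Q(x,y).$$
Let $w=(x+y)/2$. For $0\le t\le1/2$ set $X(t)=\langle F(tw),x\rangle$ and $Y(t)=\langle F(tw),y\rangle$. Since $F0=0$, monotonicity gives $X+Y\ge0$. The inequalities $Q(x,tw)\ge0$ and $Q(y,tw)\ge0$ read
$$X+\tfrac t2\alpha\le\tfrac t2(X+Y)+(1-\tfrac t2)Q(x,0),\qquad
Y+\tfrac t2\alpha'\le\tfrac t2(X+Y)+(1-\tfrac t2)Q(y,0).$$
Adding them yields
$$(1-t)(X+Y)\le(1-t)\big(Q(x,0)+Q(y,0)\big)+\tfrac t2Q(x,y),$$
so $X+Y\le E$. Thus $X+\frac t2\alpha$ and $Y+\frac t2\alpha'$ are both at most $2E$, while their sum is at least $-E$. Therefore
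$$|X(t)+\tfrac t2\alpha|\le3E\qquad(0\le t\le1/2).$$

Write $D=E/\lambda+\lambda^{m-1}d^{m+1}$. Fact 2 on $[0,\lambda]$, with $\Lambda=Kd^{m+1}$, bounds the derivative at $0$:
$$|\langle Lw,x\rangle+\alpha/2|\le KD.$$
We also have $0\le\langle F(tx),x\rangle\le Q(x,0)$ for $0\le t\le1$. Fact 2 gives $\langle Lx,x\rangle\le KD$, and likewise $\langle Ly,y\rangle\le KD$. By (2.1), $|\langle Lw,x\rangle|\le KD$, and $(\star)$ follows. $\square$

For small triangles, $(\star)$ can be improved by enlarging the configuration before applying it. Define
$$\beta_m=\frac34-\frac1{2m}\quad(2\le m\le12),\qquad\beta_m=\frac{11}{12}-\frac2{m+1}\quad(m\ge13).$$

**Proposition 2.3.** *Let $p_0,p_1,p_2$ have norms at most $R$ and mutual distances at most $\rho$, where $0<\rho\le1$. If*
$$\sum_iQ(p_i,0)+\rho^{-2}\sum_{i<j}Q(p_i,p_j)\le\delta,\tag{2.2}$$
*then*
$$|\langle Fp_1-Fp_0,p_2-p_0\rangle|\le K\rho\,\delta^{\beta_m}.\tag{$\star\star$}$$

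*Proof.* Let $\Gamma=\langle Fp_1-Fp_0,p_2-p_0\rangle$. It suffices to treat $\delta>0$. Since $|\Gamma|\le\rho$, we may assume that $\delta$ is so small that
$$\nu:=\delta^{1/12}\le R,\qquad\delta^{1/(m+1)}\le1/2.$$
Expanding $\Gamma$ and using $(\star)$ with $\lambda=\delta^{1/m}$, we get
$$|\Gamma|\le K\delta^{1-1/m}.\tag{2.3}$$
By (1.6), also $|\Gamma|\le\delta^{1/2}\rho^2$. The geometric mean of these two bounds proves $(\star\star)$ for $m\le12$. If $m\ge13$ and $\rho\ge\nu$, then (2.3) alone proves it. We may thus assume that $m\ge13$ and $\rho<\nu$.

*Step 1: $F$ is almost a rotation on the triangle.* Put $h_i=p_i-p_0$ and $Q_{ij}=Q(p_i,p_j)$. Define a monotone map $G=(G_1,G_2)$ on $\mathbb R^2$ by
$$G(\xi)=\big(\langle F(p_0+\xi_1h_1+\xi_2h_2)-Fp_0,h_l\rangle\big)_{l=1,2}-\Gamma\,(-\xi_2,\xi_1).$$
At the vertices $0,e_1,e_2$ of the standard triangle its values are
$$0,\qquad(Q_{01},0),\qquad(Q_{01}+Q_{02}-Q_{12},\,Q_{02}).$$
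They have norm at most $K\delta\rho^2$.

Let $\bar\xi=(1/3,1/3)$ and $|\xi-\bar\xi|\le1/6$. Monotonicity gives $\langle G(\xi),e-\xi\rangle\le K\delta\rho^2$ for each vertex $e$, hence for each point $e$ of the triangle. The triangle contains the disc of radius $1/20$ about $\xi$. Consequently
$$|G(\xi)|\le K\delta\rho^2\qquad(|\xi-\bar\xi|\le1/6).\tag{2.4}$$

*Step 2: enlargement.* Set $t=(\nu/\rho)^{1/2}$, so that $t\ge1$ and $t\rho\le\nu\le R$. Fix $i,l\in\{1,2\}$ and let $\varphi(s)=G_l(\bar\xi+se_i)$ for $|s|\le t$. The function $\varphi^{(m-1)}$ is $K\rho^{m+1}$-Lipschitz, and $\rho^{m+1}\le\delta\rho^2$. By (2.4) and Fact 2,
$$|\varphi^{(j)}(0)|\le K\delta\rho^2\qquad(j\le m-1).$$
The bounds on the derivatives of $F$ also give
$$|\varphi^{(j)}(0)|\le K\rho^{j+1}\qquad(2\le j\le m-1).$$
We claim that
$$t\,|\varphi(t)-\varphi(-t)|\le K\delta.\tag{2.5}$$

Only odd derivatives occur in the Taylor expansion of the left side. The remainder contributes at most $K(t\rho)^{m+1}\le K\delta$. The first derivative contributes at most $K\delta\rho^2t^2\le K\delta$. For $n\ge2$, the derivative of order $2n-1$ contributes at most $K$ times
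$$\min\{\delta\rho^2,\rho^{2n}\}\,t^{2n}=\min\{\delta\nu^n\rho^{2-n},\ \nu^n\rho^n\}.$$
Bound this minimum by the geometric mean with weights $\frac n{2n-2}$ and $\frac{n-2}{2n-2}$. The powers of $\rho$ cancel, leaving
$$\delta^{\frac n{2n-2}}\nu^n=\delta\,\nu^{\frac{(n-3)(n-4)}{n-1}}\le\delta,$$
because $n$ is an integer. This proves (2.5).

Let $\bar p=(p_0+p_1+p_2)/3$ and $y_i^\pm=\bar p\pm th_i$. These points have norm at most $2R$. Taking first $l=i$ and then $(i,l)=(1,2)$ in (2.5), we find
$$Q(y_i^+,y_i^-)\le K\delta,\qquad
\big|\langle Fy_1^+-Fy_1^-,y_2^+-y_2^-\rangle-4t^2\Gamma\big|\le K\delta.\tag{2.6}$$
The four nonnegative numbers $Q(y_1^\pm,y_2^\pm)$, with independent signs, add up to $Q(y_1^+,y_1^-)+Q(y_2^+,y_2^-)$. Each of them is therefore at most $K\delta$.

*Step 3: comparison with the solution.* Let $\lambda=\delta^{1/(m+1)}$ and $\psi(s)=\langle F(s\bar p),\bar p\rangle$ for $0\le s\le2$. Then $\psi\ge0$. For $s<1$, summing $Q(p_i,s\bar p)\ge0$ over $i$ gives
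$$3(1-s)\psi(s)\le(1-s)\sum_iQ(p_i,0)+\frac s3\sum_{i<j}Q_{ij}\le\delta.$$
Thus $\psi\le\delta/\lambda=\lambda^m$ on $[1-2\lambda,1-\lambda]$. By Fact 2, $\psi(1+\lambda)\le K\lambda^m$.

Adding the two inequalities $Q(y_i^\pm,(1+\lambda)\bar p)\ge0$ gives
$$\langle Fy_i^++Fy_i^-,\bar p\rangle\le2\psi(1+\lambda)+\frac{Q(y_i^+,y_i^-)}{2\lambda}.$$
It follows that
$$Q(y_i^+,0)+Q(y_i^-,0)=\langle Fy_i^++Fy_i^-,\bar p\rangle+\tfrac12Q(y_i^+,y_i^-)\le K\lambda^m.$$
Now $(\star)$ applies to each of the four pairs $(y_1^\pm,y_2^\pm)$ with $E\le K\lambda^m$, and yields $|\langle Fy_1^\pm,y_2^\pm\rangle|\le K\lambda^{m-1}$. By (2.6),
$$t^2|\Gamma|\le K\delta^{1-2/(m+1)}.$$
Since $t^2=\delta^{1/12}/\rho$, this is $(\star\star)$. $\square$

We apply $(\star\star)$ first to the flow.

**Proposition 2.4.** *Let $0<\beta<\beta_m$. There is $K$ such that $\|F(S(t)z)\|\le Kt^{-\beta}$ for all $t>0$ and $\|z\|\le R$.*

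*Proof.* Let $u(t)=S(t)z$ and $v(t)=Fu(t)$. We may suppose that $s=\|v(0)\|>0$. Fix $N\ge2$, and let $\mathbb E$ denote the average over $t\in[0,N]$.

Let $a>0$ and $b,b'\in[0,2a]$. The triangle $u(t),u(t+b),u(t+b')$ has diameter at most $\rho=\min\{2as,2R\}$. By (1.7), the left side of (2.2) for this triangle has integral at most $3$ over $t\ge0$. Hence $(\star\star)$ and Jensen's inequality give
$$\mathbb E\,\big|\langle v(t+b)-v(t),u(t+b')-u(t)\rangle\big|\le KasN^{-\beta_m}.\tag{2.7}$$
Introduce the mean velocities
$$w_a(t)=\frac1a\int_0^av(t+b)\,db=\frac{u(t)-u(t+a)}a.$$
Averaging (2.7) in $b$ gives $\mathbb E|\langle w_{a'}-v,w_{a''}\rangle|\le KsN^{-\beta_m}$ for $a',a''\in\{a,2a\}$. Therefore
$$\mathbb E\|w_a\|^2-\mathbb E\|w_{2a}\|^2
=\mathbb E\langle(w_a-v)-(w_{2a}-v),\,w_a+w_{2a}\rangle\le KsN^{-\beta_m}.$$

Since $\|v(t+b)-v(t)\|\le b\|v(t)\|$, we have $\|w_1\|\ge\|v\|/2$. Also $\|w_a\|\le1/a$. Summing over the powers of two $a$ with $1\le a<N$, we obtain
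$$\|v(N)\|^2\le K\|v(0)\|N^{-\beta_m}\log N+KN^{-2}.$$
Apply this with $N=2^j$ to the trajectory starting at $u(2^j)$. The numbers $c_j=2^{j\beta}\|v(2^j)\|$ then satisfy $c_{j+1}^2\le K(c_j+1)$ for $j\ge1$, and $c_1\le1$. They are thus bounded independently of $z$. The result follows because $\|v\|$ is nonincreasing and at most $R$. $\square$

Next we compare the algorithm with the flow. For $k\ge1$, put
$$z_k=x_k+v_k,\qquad t_k=\sum_{i<k}\gamma_i.$$
By Fact 1, $Fz_k=v_k$.

**Proposition 2.5.** *The sequence $(\|v_k\|)$ is nonincreasing. With $\Delta_k=(\|v_k\|^2-\|v_{k+1}\|^2)^{1/2}$, one has*
$$\|x_{k+1}-x_k+\gamma_kv_k\|+\|v_{k+1}-v_k\|\le K\Delta_k,\tag{2.8}$$
$$\|v_{k+1}\|^2\le K\big(\|x_k-\bar x\|^2-\|x_{k+1}-\bar x\|^2\big)\qquad(\bar x\in\Omega).\tag{2.9}$$
*Moreover, for $l\ge k$,*
$$\|z_l-S(t_l-t_k)z_k\|\le K\sqrt{l-k}\,\big(\|v_k\|^2-\|v_l\|^2\big)^{1/2}.\tag{2.10}$$

*Proof.* Let $g_k=(x_k-x_{k+1})/\gamma_k$. Then $v_k-g_k\in Bx_k-Bx_{k+1}$ and $g_k-v_{k+1}=Ax_k-Ax_{k+1}$. Monotonicity of $B$ and cocoercivity of $A$ give, respectively,
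$$\|v_k\|^2-\|g_k\|^2\ge\|v_k-g_k\|^2,\qquad
\|g_k\|^2-\|v_{k+1}\|^2\ge\Big(\frac{2\tau}{\gamma_k}-1\Big)\|g_k-v_{k+1}\|^2.$$
This proves (2.8) and $\|v_{k+1}\|\le\|g_k\|\le\|v_k\|$. Inequality (2.9) then follows from [13, Proposition 2.1], which gives
$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\frac{2\tau-\gamma_k}{2\tau}\|x_k-x_{k+1}\|^2.$$

Let $z(t)$, $0\le t\le\gamma_k$, be the affine path from $z_k$ to $z_{k+1}$. By (2.8), $\|\dot z+v_k\|\le K\Delta_k$. By (1.6) and monotonicity along this segment,
$$\|Fz(t)-v_k\|^2\le Q(z(t),z_k)\le Q(z_{k+1},z_k)\le\gamma_k\langle v_k-v_{k+1},v_k\rangle+K\Delta_k^2\le K\Delta_k^2.$$
The last step uses $2\langle v_k-v_{k+1},v_k\rangle=\Delta_k^2+\|v_k-v_{k+1}\|^2$.

Hence $\|\dot z+Fz\|\le K\Delta_k$, and monotonicity of $F$ gives $\|z_{k+1}-S(\gamma_k)z_k\|\le K\Delta_k$. As the flow is nonexpansive, the left side of (2.10) is at most $K\sum_{i=k}^{l-1}\Delta_i$. The Cauchy-Schwarz inequality concludes the proof. $\square$

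We can now prove the main result.

**Theorem 2.6.** *Let $(x_k)$ be generated by (1.2), and assume $(S_m)$. Then*
$$\|v_k\|+\|x_{k+1}-x_k\|=O(k^{-\beta})\qquad\text{for every }\beta<\beta_m.$$
*In particular, if $\dim H<\infty$, $A$ is $C^\infty$ near $x^*$, and $J_1^B$ is $C^\infty$ near $x^*-Ax^*$, this holds for every $\beta<11/12$.*

*Proof.* Let $0<\beta<\beta_m$. By (2.9), $v_k\to0$, so $\|z_k\|\le R$ for large $k$. Fix such a $k$ with $s=\|v_k\|>0$. Let $n\ge1$ be an integer and $N=n^2$. Suppose that
$$\|v_k\|^2-\|v_{k+2N}\|^2\le\theta^2s^2,\tag{2.11}$$
where $\theta\in(0,1/2]$ will be chosen below.

Divide the indices in $[k+N,k+2N)$ into $n$ consecutive blocks of length $n$. On one block $[l,l+n)$ we have $\sum\Delta_i^2\le\theta^2s^2/n$, and hence $\sum\Delta_i\le\theta s$. By (2.8), $\|v_i-v_l\|\le K\theta s$ on this block, and
$$\|z_{l+n}-z_l+(t_{l+n}-t_l)v_l\|\le Kn\theta s.$$
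Since $\|v_l\|\ge s/2$, this gives
$$\|z_{l+n}-z_l\|\ge n(\varepsilon/2-K\theta)s.$$

On the other hand, (2.10) places $z_l$ and $z_{l+n}$ within $Kn\theta s$ of the corresponding points of the trajectory starting at $z_k$. As $t_l-t_k\ge\varepsilon N$, Proposition 2.4 yields
$$\|z_{l+n}-z_l\|\le Kn\theta s+KnN^{-\beta}.$$
For a sufficiently small fixed $\theta$, the two bounds imply $s\le KN^{-\beta}$.

Thus (2.11) fails for some $N\le Ks^{-1/\beta}$, which means that $\|v_{k+2N}\|\le\sqrt{1-\theta^2}\,\|v_k\|$. Fact 3 gives $\|v_k\|=O(k^{-\beta})$. Finally, $\|x_{k+1}-x_k\|\le K\|v_k\|$ by (2.8). $\square$

We turn to the Hölder error bound.

**Theorem 2.7.** *Let $(x_k)$ be generated by (1.2). Assume $(S_m)$, and assume that (1.4) holds near $x^*$. Put*
$$q=\frac1\eta,\qquad\kappa=q-1+\frac{\max\{q-m,0\}}{m-1}.$$
*Then $\|x_k-x^*\|=O(k^{-1/\kappa})$. For $m\ge1/\eta$ this rate is $O(k^{-\eta/(1-\eta)})$.*

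The bound (1.5) corresponds to $\kappa=2(q-1)$, so the exponent is strictly improved for every $m\ge2$.

*Proof.* Decrease $R$ so that (1.4) holds for $\|x\|\le R$. If $v\in Mx$, then $x=J_1^B(x-Ax+v)$, so $\|x-J_1^B(x-Ax)\|\le\|v\|$. Taking $x=J_1^Mw$ and $v=Fw$, we obtain
$$\operatorname{dist}(w,\Omega)\le(1+\sigma)\|Fw\|^\eta\qquad(\|w\|\le R).\tag{2.12}$$

*Step 1: the flow.* We show that, for some $K_0$,
$$\|z\|\le d\le R,\quad t\ge K_0d^{-\kappa}\quad\Longrightarrow\quad\operatorname{dist}(S(t)z,\Omega)\le d/10.\tag{2.13}$$
Let $u(t)=S(t)z$, and let $E(t,b)$ be the quantity $E$ of Proposition 2.2 for the pair $u(t+b),u(t)$. By (1.7), $\int_0^\infty E(t,b)\,dt\le3d^2$. Given $a,N>0$, there is thus $t\in[0,N]$ with $\int_0^aE(t,b)\,db\le3ad^2/N$.

Put $y=u(t)$. We have
$$\frac12\frac d{db}\|u(t+b)-y\|^2\le\langle Fu(t+b),y\rangle.$$
By $(\star)$, the number $D=\max_{0\le b\le a}\|u(t+b)-y\|$ therefore satisfies
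$$D^2\le Ka\Big(\frac{d^2}{N\lambda}+\lambda^{m-1}d^{m+1}\Big).$$
Choose
$$a=(20(1+\sigma))^qd^{1-q},\qquad\lambda=\lambda_0\,d^{\max\{q-m,0\}/(m-1)},\qquad N=N_0\,a/\lambda.$$
With $\lambda_0$ small and $N_0$ large, both independent of $d$, we get $D\le d/40$. Moreover $N=K_0d^{-\kappa}$ for a constant $K_0$.

We now use the classical comparison between a flow and its resolvent. Let $w=(I+aF)^{-1}y$ and $r=\|y-w\|$. Then $\|w\|\le d$ and $Fw=(y-w)/a$. For $0\le b\le a$, monotonicity gives
$$\frac12\frac d{db}\|u(t+b)-w\|^2\le-\langle Fw,u(t+b)-w\rangle\le\frac{rD-r^2}a.$$
The integral of the left side over $[0,a]$ is at least $-rD$. Hence $r\le2D\le d/20$. By (2.12),
$$\operatorname{dist}(y,\Omega)\le r+(1+\sigma)(r/a)^\eta\le d/10.$$
The distance to $\Omega$ is nonincreasing along the flow, so (2.13) follows.

*Step 2: the algorithm.* Let $d_k=\operatorname{dist}(x_k,\Omega)$. By (2.9), $(x_k)$ is Fejér monotone, so $(d_k)$ is nonincreasing and $\|x_k-x^*\|\le2d_k$. Fix $k$ with $0<3d_k\le R$, and let $N=\lceil K_0(3d_k)^{-\kappa}/\varepsilon\rceil$.

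Suppose that $d_k^2-d_{k+2N}^2\le\theta^2d_k^2$. Taking for $\bar x$ in (2.9) the projection of $x_i$ onto $\Omega$ gives $\|v_{i+1}\|^2\le K(d_i^2-d_{i+1}^2)$. Summation yields $\sqrt N\,\|v_{k+N}\|\le K\theta d_k$. For small $\theta$ we then have $\|z_{k+N}\|\le3d_k$. Applying (2.10) between $k+N$ and $k+2N$, together with (2.13), we obtain
$$d_{k+2N}\le(3/10+K\theta)\,d_k.$$
For a sufficiently small fixed $\theta$, this contradicts the supposition. Thus $d_{k+2N}\le\sqrt{1-\theta^2}\,d_k$, and Fact 3 applies. $\square$

**Remark 2.1.** The two proofs use the algorithm only through (2.8), (2.9) and the bounds on $\gamma_k$. Proposition 2.1 needs only that $A$ be monotone and Lipschitz. Under $(S_m)$, both theorems therefore hold for the extragradient method
$$y_k=P_Z(x_k-\gamma Ax_k),\qquad x_{k+1}=P_Z(x_k-\gamma Ay_k).$$
Here $A$ is monotone and $\ell$-Lipschitz, $0<\gamma<1/\ell$, and $B$ is the normal cone of a closed convex set $Z$.

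To see this, put $h=(x_k-y_k)/\gamma$, $g=(x_k-x_{k+1})/\gamma$ and $v_{k+1}=g-Ay_k+Ax_{k+1}\in Mx_{k+1}$. Cyclic monotonicity of $B$ at $x_k,y_k,x_{k+1}$ and monotonicity of $A$ give
$$\langle v_k,h\rangle+\langle h,g-h\rangle-\langle v_{k+1},g\rangle\ge0.$$
Since $\|v_{k+1}-g\|\le\gamma\ell\|g-h\|$, it follows that
$$\|v_k\|^2-\|v_{k+1}\|^2\ge\|v_k-h\|^2+(1-\gamma^2\ell^2)\|g-h\|^2.$$
This is a form of the residual monotonicity of [7], and it yields (2.8). Inequality (2.9) follows from $\|v_{k+1}\|\le3\|h\|$ and Korpelevich's estimate [11],
$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-(1-\gamma^2\ell^2)\|x_k-y_k\|^2.$$

## 3. OPTIMALITY OF THE EXPONENTS

The estimate in Step 2 of Proposition 2.3 has no slack for $n=3$. This suggests building an example around a term of degree five.

**Theorem 3.1.** *Let $(\alpha_k)$ be a positive sequence tending to $0$. There are a $1$-cocoercive $C^\infty$ map $A:\mathbb R^3\to\mathbb R^3$ with $A0=0$ and a point $x_0$ such that the iterates $x_{k+1}=x_k-Ax_k$ satisfy*
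$$\|x_k-x_{k-1}\|\ge\alpha_k\,k^{-11/12}\quad\text{for infinitely many }k,$$
*and $\sum_k\|x_k-x_{k-1}\|=\infty$.*

*Proof.* Write points of $\mathbb R^3$ as $(y,z)\in\mathbb C\times\mathbb R$.

*Step 1: the operator.* Fix $C^\infty$ functions $\chi,\zeta$ on $\mathbb R$ such that:

* $\chi\ge0$ is supported in $[1,2]$ and has integral $1$;
* $0\le\zeta\le1$, $\zeta$ is supported in $[1/2,3]$, and $\zeta=1$ on $[1,2]$.

Let $\mu=(1+4\|\chi'\|_\infty^2)^{-1}$ and $d_j=10^{-j-1}$ for $j\ge1$. Choose increasing integers $n_j$ recursively so that, with $\rho_j=(2n_j)^{-1/6}$,
$$\rho_j\le d_j^{\,j},\qquad\alpha_{n_j}\le d_j^3,$$
and, for $j\ge2$,
$$n_j\ge10^{4l_j},\qquad\text{where }\ l_j=\Big\lceil\Big(d_{j-1}\rho_{j-1}^6\int_0^1\zeta\Big)^{-1}\Big\rceil.$$
Define
$$a(z)=\mu\sum_jd_j^2\rho_j^4\,\chi(z/d_j)^2,\qquad
\omega(z)=\mu\sum_jd_j^2\rho_j^4\int_0^{z/d_j}\chi,\qquad
c(z)=\sum_jd_j\rho_j^6\int_0^{z/d_j}\zeta.$$
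These series converge uniformly with all their derivatives. We have $0\le a,\omega\le1$. The function $c$ is nondecreasing, vanishes for $z\le0$, and is positive for $z>0$.

On the slab $|z|\le1/2$, let
$$M_0(y,z)=\Big(\big(6(1+z^2)|y|^4+a(z)+i\omega(z)\big)y,\ \ 2z|y|^6+c(z)\Big).$$
This is the gradient of $f=(1+z^2)|y|^6$ plus the field $((a+i\omega)y,c)$.

We check that $M_0$ is monotone. Let $(h,s)\in\mathbb C\times\mathbb R$, and let $h_r$ be the component of $h$ along $y$. The Hessian form of $f$ at $(h,s)$ is at least
$$30(1+z^2)|y|^4h_r^2+24z|y|^5h_rs+2|y|^6s^2\ge|y|^6s^2,$$
because $144z^2\le30(1+z^2)$. The quadratic form of $M_0'$ is thus at least
$$a|h|^2-|a'+i\omega'|\,|y|\,|h|\,|s|+(c'+|y|^6)s^2.$$
Outside the intervals $[d_j,2d_j]$ the middle term vanishes. On $[d_j,2d_j]$ we have $c'\ge\rho_j^6$, and the choice of $\mu$ gives
$$|a'+i\omega'|^2|y|^2\le a\rho_j^4|y|^2\le a(\rho_j^6+|y|^6).$$
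The form is therefore nonnegative.

Let $\vartheta:(-1/2,1/2)\to\mathbb R$ be $C^\infty$, nondecreasing, onto, and zero on $[-1/4,1/4]$. Put $M_1=M_0+(0,\vartheta(z))$ on the open slab. Both $(0,\vartheta)$ and the sum of $M_0$ with the normal cone of the closed slab are maximal monotone. By Rockafellar's sum theorem, so is $M_1$. Its resolvent is $C^\infty$ on $\mathbb R^3$ by the inverse function theorem. We take
$$A=I-J_1^{M_1},\qquad x_0=(1,1/4).$$

*Step 2: the heights.* Write $x_k=(y_k,z_k)$. From $x_k=x_{k+1}+M_1x_{k+1}$ we get $0<z_{k+1}<z_k\le1/4$ and
$$y_k=\big(1+6(1+z_{k+1}^2)|y_{k+1}|^4+a(z_{k+1})+i\omega(z_{k+1})\big)y_{k+1},\tag{3.1}$$
$$z_k-z_{k+1}=2z_{k+1}|y_{k+1}|^6+c(z_{k+1}).\tag{3.2}$$
Equation (3.1) implies $|y_k|/10\le|y_{k+1}|\le|y_k|\le1$ and $|y_k|^2-|y_{k+1}|^2\ge12|y_{k+1}|^6$. Hence $\sum_{k\ge1}|y_k|^6\le1/12$.

Fix $j\ge2$. As long as $z_{k+1}>d_{j-1}$, the decrement (3.2) is at least $c(d_{j-1})\ge1/l_j$. So $z_k\le d_{j-1}$ for $k\ge l_j$.

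For $z\le5d_j$ we have $c(z)\le3d_j\rho_j^6$. Among the first $n_j$ steps, those ending at height at most $5d_j$ therefore have total decrement at most
$$\tfrac{10}{12}d_j+3d_j\rho_j^6n_j<3d_j.$$
Since $z_0>5d_j$, we conclude that $2d_j\le z_k\le d_{j-1}$ for $l_j\le k\le n_j$. At these heights,
$$a(z_k)=0,\qquad\mu d_j^2\rho_j^4\le\omega(z_k)\le\rho_j^4.\tag{3.3}$$

*Step 3: the radii.* Let $Y_k=|y_k|^{-4}$, a nondecreasing sequence with $Y_0=1$. For $l_j\le k<n_j$, relations (3.1), (3.3) and $\rho_j^8\le1/n_j$ give
$$Y_{k+1}\le Y_k\Big(1+\frac7{Y_{k+1}}+\frac1{n_j}\Big)^4\le\Big(1+\frac K{n_j}\Big)Y_k+K,$$
with an absolute constant $K$. Since $Y_{l_j}\le10^{4l_j}\le n_j$, it follows that $Y_{n_j}\le Kn_j$. Therefore
$$\|x_{n_j}-x_{n_j-1}\|\ge\omega(z_{n_j})|y_{n_j}|\ge K^{-1}d_j^2\,n_j^{-2/3}n_j^{-1/4}=K^{-1}d_j^2\,n_j^{-11/12}.$$
As $\alpha_{n_j}\le d_j^3$, the first assertion holds with $k=n_j$ for all large $j$.

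The step lengths are nonincreasing, because $I-A$ is nonexpansive. The first $n_j$ of them thus add up to at least $K^{-1}d_j^2n_j^{1/12}$. This tends to infinity, since $2n_j\ge d_j^{-6j}$. $\square$

The loss in Theorem 2.7 for $m<1/\eta$ is also unavoidable.

**Proposition 3.2.** *Let $m\ge2$ be an integer, let $q=1/\eta>m$, and let $\kappa$ be as in Theorem 2.7. There is a monotone map $B:\mathbb R^2\to\mathbb R^2$, of class $C^{m-1,1}$ on bounded sets, with the following properties. For $A=0$, one has $\Omega=\{0\}$ and (1.4) holds near $0$. For $\gamma_k=1$ and any $x_0\ne0$, condition $(S_m)$ holds and*
$$\limsup_kk^{1/\kappa}\|x_k\|>0,\qquad\limsup_kk^{q/\kappa}\|v_k\|>0.$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$ and write $r=|x|$. Choose nondecreasing $C^\infty$ functions $b,f$ such that:

* $b=0$ for $r\le2$ and $b=1$ for $r\ge3$;
* $f=0$ for $r\le1$, $f'>0$ on $(1,4)$, and $f$ is constant for $r\ge4$.

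Multiplying $f$ by a large constant, we can ensure that $(rb')^2\le4ff'/r$. In the polar frame, the map $P(x)=(f(r)/r+ib(r))x$ has Jacobian
$$\begin{pmatrix}f'&-b\\ b+rb'&f/r\end{pmatrix},$$
so $P$ is monotone.

Define $\rho_j$ by $\rho_j^{m-1}=\rho_{j-1}^{q-1}$, with $\rho_0\in(0,1)$ so small that $\rho_j\le\rho_{j-1}/2$ for all $j\ge1$. Put
$$B(x)=\sum_{j\ge1}\rho_j^mP(x/\rho_j).$$
The series converges locally uniformly with its derivatives up to order $m-1$. The map $P$ vanishes on the unit disc and $\|P^{(m)}(x)\|\le Kr^{-m}$. Hence the $m$-th derivatives of the partial sums are bounded by $K\sum_{\rho_j\le r}(\rho_j/r)^m\le K$. Thus $B$ is monotone, Lipschitz and $C^{m-1,1}$ on bounded sets. By the inverse function theorem, $J_1^B$ is locally $C^{m-1,1}$.

For $3\rho_j\le r\le3\rho_{j-1}$, the tangential component gives
$$|Bx|\ge\rho_j^{m-1}r\ge3^{1-q}r^q.\tag{3.4}$$
So the convex set $\Omega$ is $\{0\}$. Since $x-J_1^Bx=BJ_1^Bx$ and $|x|\le K|J_1^Bx|$, the bound (1.4) holds near $0$.

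For $r\le\rho_{j-1}$, the radial component of $Bx$ is at most $K\rho_j^m$, and its tangential component is at most $2\rho_j^{m-1}r$. As $x_k=x_{k+1}+Bx_{k+1}$ and $2m-2\ge m$, we get
$$|x_k|-|x_{k+1}|\le K\rho_j^m\qquad\text{whenever }|x_{k+1}|\le\rho_{j-1}.$$
For large $j$ we have $|x_0|>\rho_{j-1}$, and so $|x_k|\ge\rho_{j-1}-Kk\rho_j^m$ for all $k$. Since $\rho_{j-1}/\rho_j^m=\rho_{j-1}^{-\kappa}$, the index $k=\lfloor\rho_{j-1}^{-\kappa}/(2K)\rfloor$ satisfies $|x_k|\ge\rho_{j-1}/2$. This proves the first lower bound. The second follows from $v_k=Bx_k$ and (3.4). $\square$

For $m=2$, the exponent $q/\kappa=q/(2q-3)$ tends to $1/2$ as $q\to\infty$. Lipschitz first derivatives therefore guarantee no residual exponent above $1/2$, while $\beta_3=7/12$. The scalar map $Bx=|x|^{q-1}x$, whose proximal iterates are of exact order $k^{-1/(q-1)}$, shows that Theorem 2.7 is also sharp when $q=m$, and for all $m\ge q$ when $q$ is an odd integer.

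**Remark 3.1.** In infinite dimension, sectoriality cannot be omitted from Theorem 2.6. On $\ell^2(\mathbb C)$ take $A=0$, $B=\operatorname{diag}(i2^{-j})$, $\gamma_k=1$ and $x_0=(1/j)_{j\ge1}$. The data are linear and $x_k\to0$ in norm. Yet $\|v_k\|\ge e^{-1/2}k^{-1/2}/j$ for $k=4^j$.

**Remark 3.2.** We have not decided whether the endpoint estimate $O(k^{-11/12})$ holds in the $C^\infty$ case. Nor do we claim that $\beta_m$ is optimal for finite $m\ge3$.

## 4. FEASIBILITY NULL-POINT PROBLEMS

Let $B$ and $C$ be maximal monotone operators on finite-dimensional spaces $H_1$ and $H_2$, and let $T:H_1\to H_2$ be linear and nonzero. Suppose that the problem
$$0\in Bx,\qquad0\in C(Tx)\tag{4.1}$$
has a solution. For $\lambda>0$, the operator $A=T^*(I-J_\lambda^C)T$ is $\|T\|^{-2}$-cocoercive, and the solutions of (4.1) are exactly the zeros of $A+B$; see [13, Section 3]. As $A$ vanishes at these solutions, Theorems 2.6 and 2.7 give the following.

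**Corollary 4.1.** *Let $0<\varepsilon\le\gamma_k\le2\|T\|^{-2}-\varepsilon$, and let $x^*$ be the limit of*
$$x_{k+1}=J^B_{\gamma_k}\big(x_k-\gamma_kT^*(I-J^C_\lambda)Tx_k\big).$$
*Assume that $J_1^B$ is $C^\infty$ near $x^*$ and that $J_\lambda^C$ is $C^\infty$ near $Tx^*$, as is the case when $B$ and $C$ are $C^\infty$ maps. Then $\|x_{k+1}-x_k\|=O(k^{-\beta})$ for every $\beta<11/12$. If (1.4) also holds near $x^*$, then $\|x_k-x^*\|=O(k^{-\eta/(1-\eta)})$.*

**Remark 4.1.** For the general problem $0\in(B+C)x$ on one space, [13, Remark 3.1] suggests replacing $C$ by its Yosida approximation. One can instead use the firmly nonexpansive Douglas-Rachford map
$$D=J^B_1(2J^C_1-I)+I-J^C_1.$$
Its iteration is (1.2) with forward operator $I-D$, backward operator $0$, and $\tau=\gamma_k=1$. Suppose that the problem is solvable and finite-dimensional, and that $D$ is $C^\infty$ near the limit of the iterates. Theorem 2.6 then gives $\|x_k-Dx_k\|=O(k^{-\beta})$ for every $\beta<11/12$. The same argument applies to every averaged $C^\infty$ self-map of $\mathbb R^n$ that has a fixed point.
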